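# Can PINNs always be trained to a smooth solution? Loss barriers, conjugate points and divergence of the neural tangent kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether training a physics-informed neural network (PINN) must succeed when the PDE has a smooth solution, the loss controls the error, and the loss has no other critical point in function space. We prove that it need not. For scalar balance laws, twisting characteristics create barriers in the loss that no architecture can avoid. For a traffic-type equation whose solution is linear in time, gradient flow keeps a relative error of at least $0.49$ forever, with probability close to one, at every width $N$ and every output scaling $N^{-s}$ with $s\ge 1/2$. The infinite-width neural tangent kernel (NTK) then diverges during training. For the forced Burgers equation we find the sharp threshold. All sublevel sets of the loss are connected before the first conjugate time of the characteristics, and spurious valleys exist after it when the initial condition has a small weight. Under KdV dispersion, viscosity or collocation of size $\varepsilon$, infinite-width training needs a time of at least $\exp(c\varepsilon^{-\gamma})$ to leave a valley.

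*Keywords:* Physics-informed neural networks; neural tangent kernel; loss barrier; conservation laws; conjugate points

## 1. Introduction

Neural networks are now widely used as trial functions for partial differential equations (PDEs). In the deep Galerkin method [1] and in PINNs [2], one minimizes the squared residual of the equation over the network parameters. Approximation theory [3] shows that good parameters exist. Whether training finds them is a separate question.

The main tool for this question is the NTK [4], which was brought to PINNs in [5]. Zhou and Yan [6] considered general nonlinear operators and an output factor $N^{-s}$. They related the convergence of the kernel to $s$ and to the homogeneity of the operator, with the sine-Gordon and KdV equations as examples. Their analysis of training assumes that the coefficients of the linearized operator stay bounded, and they note that convergence may be lost otherwise. Ref. [7] showed that, for nonlinear equations and $s=1/2$, the limiting kernel is random and changes during training.

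A changing kernel does not by itself prevent convergence. Wide PINNs converge to the solution for linear elliptic equations [8]. Sirignano, Spiliopoulos and Cohen [9] recently proved the same for a class of semilinear elliptic equations with bounded nonlinearity and surjective linearization. For more general equations, convergence to a critical point is known in the random feature model [10].

Failures of training are also well documented and have been attributed to the loss landscape [11]. This explanation is disputed: Ref. [12] found no loss barrier in its benchmarks, and Ref. [13] attributes such failures to overfitting. For conservation laws, the known obstructions concern solutions with shocks [14, 15]. The closest rigorous work is that of Esteve-Yagüe, Tsai and Osher [16]. They exhibit a spurious critical point at which the linearization is not surjective. They also study a transonic boundary problem without a classical solution, whose minimizing sequences have a wrong limit. We describe an obstruction that is present when the solution is smooth and there is no spurious critical point.

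To be specific, let $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $Q=\mathbb T^d\times[0,T]$. We consider the scalar balance law
$$
\begin{cases}\mathcal F[q]:=q_t+\operatorname{div}\big[H(x,t,q(x,t))\big]=f(x,t), & (x,t)\in Q,\\ q(x,0)=q_0(x),\end{cases}\tag{1}
$$
where $H,f,q_0$ are smooth. **We always assume that (1) has a smooth solution $q^*$ on $Q$.** With the residual $r(q)=\mathcal F[q]-f$ and weights $\alpha,\beta>0$, the loss is
$$
\mathcal L(q)=\frac\alpha2\|r(q)\|_{L^2(Q)}^2+\frac\beta2\|q(\cdot,0)-q_0\|^2_{L^2(\mathbb T^d)}.\tag{2}
$$
As in [8, 9], we use exact integrals. Collocation is treated in Section 3.3.

When a specific network is needed, we take $d=1$ and the two-layer network of [6] with periodic inputs,
$$
q_\theta(z)=\frac1{N^s}\sum_{i=1}^Na_i\tanh\big(w_i\cdot\iota(z)+b_i\big)+b_0,\qquad z=(x,t),\quad \iota(z)=(\cos x,\sin x,t).\tag{3}
$$
The parameters are initially independent $\mathcal N(0,1)$ variables. In the training time $\tau$ they follow the gradient flow
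$$
\frac{d\theta}{d\tau}=-\nabla_\theta\mathcal L(q_\theta).\tag{4}
$$
The residual block of the NTK is $K^N_\tau(z,z')=\nabla_\theta\mathcal F[q_\theta](z)\cdot\nabla_\theta\mathcal F[q_\theta](z')$.

The loss (2) has two properties that make convergence plausible (Lemma 2.1):

- it controls the error of every trial function;
- its only critical point in $C^1(Q)$ is $q^*$.

Now consider the following example, with $T=1$ and a large constant $R$:
$$
q_t+\big[(2+\cos x)\,q\,(Rt-q)\big]_x=R,\qquad q(x,0)=0.\tag{5}
$$
Its solution is $q^*=Rt$. A function of moderate size has a squared residual of order $R^2$. We prove that every continuous path from such a function to $q^*$ passes through a squared residual of at least $cR^3$. This is a statement about functions, so adding width, depth or training time cannot change it. To our knowledge, no such barrier has been proved before for a PINN loss with the two properties above.

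Several classical ideas enter the proofs. We transport the subgraph of a trial function, as in the kinetic formulation of conservation laws [17, 18]. That conjugate points obstruct invariant graphs is familiar from converse KAM theory and Hopf rigidity [19, 20]. Here we need a version for approximate solutions, uniform over trial functions with no bound on their derivatives. For the opposite direction we use a field of extremals, and for the NTK a compactness argument of Cerami type [21].

Section 2 states the general results. Section 3 applies them to (5), to the forced Burgers equation, and to dispersive, viscous and discretized problems. Section 4 gives conclusions, and the appendices contain the main proofs.

## 2. Loss barriers and the neural tangent kernel for general balance laws

Throughout, $c$ and $C$ denote positive constants that do not depend on the trial function.

**Lemma 2.1.** Let $q\in C^1(Q)$.

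(i) $\displaystyle\sup_t\|q(\cdot,t)-q^*(\cdot,t)\|_{L^1}\le\|q(\cdot,0)-q_0\|_{L^1}+\|r(q)\|_{L^1(Q)}\le C\sqrt{\mathcal L(q)}$.

(ii) If the derivative $\mathcal L'(q)$ vanishes on $C^1(Q)$, then $q=q^*$.

*Proof.* See Appendix A. ∎

Adapting the terminology of [22], we call $\mathcal U$ a **spurious valley** if it is a connected component of some set $\{q\in C^1(Q):\mathcal L(q)<\ell\}$ and $\inf_{\mathcal U}\mathcal L>0$. A valley is open. A continuous training path with nonincreasing loss cannot leave it.

The characteristics of (1) solve
$$
\dot X=H_v(X,t,V),\qquad \dot V=f(X,t)-(\operatorname{div}_xH)(X,t,V),\tag{6}
$$
where $H=H(x,t,v)$. Write $\Phi_t(y)=(X(t;y),V(t;y))$ for the solution starting from $y=(x,v)\in\mathbb T^d\times\mathbb R$ at time $0$. The vector field in (6) is divergence free, so $\Phi_t$ preserves volume. Let $\partial_v=(0,\dots,0,1)$.

**Definition.** A point $y$ is *twisting* if its characteristic exists on $[0,T]$ and, for finitely many times $t_j\in[0,T]$, the nonnegative combinations of the vectors
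$$
e(t_j)=D\Phi_{t_j}(y)^{-1}\partial_v
$$
fill $\mathbb R^{d+1}$.

The twisting points form an open set. For a nonempty bounded open set $B\subset\mathbb T^d\times\mathbb R$, put
$$
m_B(q)=\frac{\big|\{(x,v)\in B: v<q(x,0)\}\big|}{|B|}.
$$
The first theorem says that the graph of a function with small residual cannot cut through a twisting region.

**Theorem 2.2.** Let $O$ be a connected open set of twisting points, and let $B$ be a nonempty open set with compact closure in $O$. There is a constant $C$ such that every $q\in C^1(Q)$ satisfies
$$
\min\{m_B(q),\,1-m_B(q)\}\le C\int_{\{(x,t):\,(x,q(x,t))\in\Phi_t(O)\}}|r(q)|\,dx\,dt.\tag{7}
$$
Consequently there is $\delta_0>0$, independent of $\alpha,\beta,q_0$, such that every $q$ with
$$
\mathcal L(q)<\alpha\delta_0,\qquad |m_B(q)-m_B(q^*)|\ge\tfrac12
$$
lies in a spurious valley.

*Proof.* See Appendix B. ∎

**Remark 1.** The twisting region may be far from the graph of $q^*$, so the barrier cannot be detected by linearizing at the solution. If $H$ is linear in $v$, then $e(t)$ is a positive multiple of $\partial_v$ and no point is twisting. The same conclusion holds if $H=H(v)$ and $f=0$, since then $e(t)=(-tH''(v),1)$.

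In the rest of the paper $d=1$. For $H$ and $f$ given for all $t\ge0$, define the first conjugate time
$$
T_*=\inf\{t>0:\ \partial_vX(t;y)=0\text{ for some }y\}.\tag{8}
$$
It depends on the equation and not on $q_0$.

**Theorem 2.3.** Assume that $H_{vv}\ge c>0$ and that every $\Phi_t$ is a diffeomorphism of $\mathbb T\times\mathbb R$.

(i) If $T<T_*$, then $\{q\in C^1(Q):\mathcal L(q)<\ell\}$ is path connected for all $\alpha,\beta,\ell>0$. In particular, there is no spurious valley.

(ii) Let $T>T_*$. Assume that for every $M$ the equation $\mathcal F[q]=f$ has a smooth solution on $Q$ with initial values above $M$, and one with initial values below $-M$. Then $\mathcal L$ has a spurious valley whenever $\beta/\alpha$ is sufficiently small.

*Proof.* See Appendix C. ∎

**Remark 2.** Both parts hold for every $q_0$ that has a smooth solution. All the hypotheses hold for the Burgers equation with any smooth force (Section 3.2). They also hold for every uniformly convex flux $H(x,v)$ with $f=0$. In that case $H$ is conserved by (6), and its high level curves are stationary solutions. Concave fluxes are covered by replacing $q$ with $-q$.

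We next turn to the NTK, with $s=1/2$. Put $\omega=(a,w,b)\sim\mathcal N(0,I_5)$ and $\varphi(\omega,z)=a\tanh(w\cdot\iota(z)+b)$. Let $\mathcal H$ be the reproducing kernel Hilbert space of
$$
\Theta(z,z')=1+\mathbb E\big[\nabla_\omega\varphi(\omega,z)\cdot\nabla_\omega\varphi(\omega,z')\big].
$$
As $N\to\infty$, the initial network converges in law to a smooth Gaussian field $g$, and training converges to
$$
\partial_\tau q=-\nabla_{\mathcal H}\mathcal L(q),\qquad q|_{\tau=0}=g,\qquad\text{where }\ \nabla_{\mathcal H}\mathcal L(q)(z)=\mathcal L'(q)[\Theta(z,\cdot)]\tag{9}
$$
(Lemma D.1). The linearization of $\mathcal F$ at $q$ is $A_qh=h_t+(\mu h)_x$, with $\mu=H_v(x,t,q)$. The limit $K_\tau$ of the NTK is obtained by applying $A_{q(\tau)}$ to $\Theta$ in both variables.

**Theorem 2.4.** Assume $|H_{vv}|\ge c>0$. For every smooth $g$, the flow (9) has at least one of the following properties.

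(a) $\mathcal L(q(\tau))\to0$, and hence $q(\tau)\to q^*$ in $C([0,T];L^1)$.

(b) There is a set $E\subset[1,\infty)$ with $\int_Ed\tau/\tau<\infty$ such that
$$
\lim_{\tau\to\infty,\ \tau\notin E}\ \sup_{z\in Q}K_\tau(z,z)=\infty.
$$

In particular, (b) holds if $g$ lies in a spurious valley.

*Proof.* See Appendix D. ∎

**Remark 3.** Thus a kernel that stays bounded forces convergence to the solution. On the other hand, the Gaussian field $g$ has full support in $C^1(Q)$ (Appendix D). Whenever a spurious valley exists, the NTK therefore diverges with positive probability. The bound on the linearized coefficients assumed in [6] then cannot hold uniformly in training time.

Finally, valleys remain effective under singular perturbations. Call a functional on $C^k(Q)$ *admissible* if it is nonnegative and has a derivative that is Lipschitz on bounded sets.

**Theorem 2.5.** Let $\mathcal U$ be a spurious valley of $\mathcal L$, let $g\in\mathcal U$ be smooth, and let $k\ge1$. There are $c,\varepsilon_0>0$ with the following property. Suppose that $0<\varepsilon\le\varepsilon_0$ and that $\mathcal L_\varepsilon$ is admissible with
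$$
|\mathcal L_\varepsilon(q)-\mathcal L(q)|\le\varepsilon\,(1+\|q\|_{C^k})^k\qquad\text{for all }q\in C^k(Q).\tag{10}
$$
Then the flow (9) of $\mathcal L_\varepsilon$ stays in $\mathcal U$ for
$$
0\le\tau\le\exp(c\,\varepsilon^{-\gamma}),\qquad \gamma=\frac2{5k(k+2)}.
$$

*Proof.* See Appendix E. ∎

## 3. Some examples

### 3.1 Failure of training for a traffic-type equation

Equation (5) is a traffic model with a varying speed limit, a constant inflow and a maximal density that grows in time. For this equation the usual initialization lies in a valley.

**Theorem 3.1.** There are absolute constants $c,C,R_0>0$ such that the following holds for (5) with $R\ge R_0$.

(i) Let $q^0,q^1,\ldots\in C^1(Q)$ satisfy, for all $n$,
$$
\|q^0\|_\infty\le cR,\qquad\|q^{n+1}-q^n\|_\infty\le cR,\qquad\|r(q^n)\|_{L^2}^2\le cR^3.
$$
Then every $q=q^n$ satisfies
$$
q<\tfrac12q^*\ \text{ on at least 99\% of }Q,\qquad\|q-q^*\|_{L^2}\ge0.49\,\|q^*\|_{L^2}.\tag{11}
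$$

(ii) Let $N\ge1$, $s\in\mathbb R$ and $\alpha,\beta>0$. With probability at least
$$
1-\frac CR\big(1+N^{1-2s}\big)\Big(1+\frac\beta{\alpha R^2}\Big),\tag{12}
$$
the initial network (3) lies in a spurious valley all of whose elements satisfy (11). On this event the gradient flow (4) satisfies (11) for all $\tau\ge0$.

(iii) The same holds for the infinite-width flow (9), with $s=1/2$ in (12). On that event the NTK diverges as in Theorem 2.4(b).

*Proof.* See Appendix F. ∎

**Remark 4.** Part (i) involves neither a network nor an optimizer. It applies to any $C^1$ architecture, and to stochastic, momentum and second-order methods. To get from a moderate initial function to $q^*$, a method must either increase its squared residual by a factor of order $R$, or move by a fixed fraction of $\|q^*\|_\infty$ in one step.

**Remark 5.** Changing the weights does not remove the valley, since $q=0$ lies in it for all $\alpha,\beta$. If $s>1/2$ and $b_0$ is initialized at zero, the probability of failure tends to one as $N\to\infty$, for any fixed weights and any $R\ge R_0$. Part (i) also applies when the initial condition is imposed exactly. By the last paragraph of Appendix F, it applies as well when periodicity is imposed by a penalty, as in [6].

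**Remark 6.** The order $R^3$ is sharp. Let $\psi$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. As $t_1$ decreases from $1$ to $-1/R$, the functions $Rt\,\psi(R(t-t_1))$ join $0$ to $q^*$ with squared residual $O(R^3)$.

### 3.2 The threshold for the forced Burgers equation

Up to a scaling of $q$, the dispersionless forced KdV equation is
$$
q_t+qq_x=f(x,t).\tag{13}
$$
Its characteristics solve $\ddot X=f(X,t)$. The function $\xi=\partial_vX$ solves the Jacobi equation $\ddot\xi=f_x(X,t)\xi$ with $\xi(0)=0$ and $\dot\xi(0)=1$.

**Corollary 3.2.** For (13) with any smooth $f$, there is no spurious valley if $T<T_*$. There is one if $T>T_*$ and $\beta/\alpha$ is sufficiently small. Moreover:

(i) For $f=-\sin x$ one has $T_*=\pi$.

(ii) If $f=f(x)$ has mean zero, then $T_*=\infty$ if and only if $f\equiv0$.

*Proof.* The characteristics exist for all times in both directions, so we only need the solutions required in Theorem 2.3(ii). Take the constant initial value $v$. Since $|\dot X|\ge|v|-T\|f\|_{L^\infty(Q)}$, integration by parts gives, for large $|v|$,
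$$
P(t):=\int_0^tf_x(X,t')\,dt'=\int_0^t\frac{\frac d{dt'}[f(X,t')]-f_t(X,t')}{\dot X}\,dt'=O(1/|v|),
$$
uniformly in $x$ and $t\le T$. Put $\eta=\partial_xX$ and $\zeta=\dot\eta-P\eta$. Then
$$
\dot\eta=\zeta+P\eta,\qquad\dot\zeta=-P(\zeta+P\eta),\qquad(\eta,\zeta)(0)=(1,0).
$$
Hence $\eta\to1$ uniformly as $|v|\to\infty$. The characteristics do not cross, and the solution is smooth on $Q$.

For (i), Sturm comparison gives $\xi>0$ on $(0,\pi)$, and $\xi=\sin t$ along $X\equiv0$.

For (ii), if $f\equiv0$ then $\xi=t$. Otherwise $f=-U'$ with $U$ periodic and nonconstant. Choose $x$ such that $U(x)$ is a regular value of $U$. The orbit of $(x,0)$ is periodic, and $\xi=\dot X/f(x)$ vanishes after one period. ∎

**Remark 7.** In case (i) one may take the stationary analytic solution $q^*=\sqrt{4+2\cos x}$. Nothing happens to it at time $\pi$, yet the landscape changes there. In general, Sturm comparison gives $T_*\ge\pi/\sqrt{\sup(-f_x)_+}$. Training on shorter time windows, as in the time-marching strategy of [11], therefore meets no spurious valley.

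**Remark 8.** The role of $\beta/\alpha$ comes from homogeneity. Replace $q$, $f$ and $T$ by $\lambda q(x,\lambda t)$, $\lambda^2f(x,\lambda t)$ and $T/\lambda$. The two terms of (2) are multiplied by $\lambda^3$ and $\lambda^2$. A small ratio $\beta/\alpha$ is thus equivalent to a large amplitude at equal weights.

### 3.3 KdV dispersion, viscosity and collocation

In (5) or (13), replace the residual by $r(q)+\varepsilon_1q_{xxx}-\varepsilon_2q_{xx}$. For (13) this gives the forced KdV and KdV–Burgers equations. We may also replace the integrals in (2) by Riemann sums on a grid of mesh $\varepsilon_3$.

The flux is quadratic in $q$, so the residual and its Lipschitz constant are at most $C(1+\|q\|_{C^4})^2$. The resulting loss is admissible and satisfies (10) with $k=4$ and $\varepsilon=C\max_i|\varepsilon_i|$. By Theorem 2.5, infinite-width training that starts in a valley stays there up to time $\exp(c\varepsilon^{-1/60})$.

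For (5), the function $q^*=Rt$ solves every one of the perturbed problems. On the event of Theorem 3.1(iii), the relative error stays at least $0.49$ up to this time, although the target does not depend on $\varepsilon$. We have not optimized the exponent.

## 4. Conclusions and discussions

A smooth solution, a global error estimate and the absence of spurious critical points do not together imply that PINN training converges. The global convergence theory of [8, 9] therefore does not extend to general nonlinear PDEs. For scalar balance laws, an obstruction can be read off from the characteristics. For the forced Burgers equation it appears exactly at the first conjugate time. When infinite-width training is caught by it, the NTK diverges.

Some questions remain open. For $T<T_*$ we prove that the sublevel sets are connected, but not that gradient flow converges, and we do not treat $T=T_*$. For $s<1/2$, the bound (12) is informative only when $N^{1-2s}\ll R$. For a fixed collocation grid we prove a long delay and not a permanent failure. Finally, the constant $R_0$ comes from a compactness argument and is not explicit.

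## Appendix A. Proof of Lemma 2.1

**Lemma A.1.** Let $\mu\in C(Q;\mathbb R^d)$ be Lipschitz in $x$, uniformly in $t$. Let $r\in L^2(Q)$ and $\rho\in L^2(\mathbb T^d)$ satisfy
$$
\langle r,h_t+\operatorname{div}(\mu h)\rangle+\langle\rho,h(\cdot,0)\rangle=0\qquad\text{for all }h\in C^1(Q).
$$
Then $r=0$ and $\rho=0$.

*Proof.* Mollify $\mu$ in $x$ at scale $\delta$. Then
$$
|\mu-\mu^\delta|\le C\delta,\qquad|\nabla\mu^\delta|\le C,\qquad|\nabla^2\mu^\delta|\le C/\delta.
$$
Given smooth $\phi$ and $\psi$, solve $h^\delta_t+\operatorname{div}(\mu^\delta h^\delta)=\phi$ with $h^\delta(\cdot,0)=\psi$. The method of characteristics gives $h^\delta\in C^1(Q)$, $|h^\delta|\le C$ and $|\nabla h^\delta|\le C/\delta$.

It follows that $\operatorname{div}((\mu-\mu^\delta)h^\delta)$ is bounded in $L^\infty$ and tends to zero in distributions. It therefore tends to zero weakly in $L^2$. Testing with $h^\delta$ and letting $\delta\to0$ gives $\langle r,\phi\rangle+\langle\rho,\psi\rangle=0$. Since $\phi$ and $\psi$ are arbitrary, the claim follows. ∎

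*Proof of Lemma 2.1.* The difference $u=q-q^*$ solves $u_t+\operatorname{div}(\mu u)=r(q)$, with
$$
\mu=\int_0^1H_v(x,t,q^*+\lambda u)\,d\lambda\in C^1.
$$
Hence $|u|_t+\operatorname{div}(\mu|u|)\le|r(q)|$ almost everywhere. Integration gives (i).

For (ii), apply Lemma A.1 to $H_v(x,t,q)$, $\alpha r(q)$ and $\beta(q(\cdot,0)-q_0)$. This gives $\mathcal L(q)=0$, and (i) gives $q=q^*$. ∎

## Appendix B. Proof of Theorem 2.2

Let $I$ be the integral on the right of (7). For $y\in O$, define
$$
\chi_t(y)=\mathbf 1\{V(t;y)<q(X(t;y),t)\}.
$$
Then $m_B(q)$ is the mean of $\chi_0$ over $B$. The proof has four parts.

**(1) The subgraph is almost transported.** We show that, for every compact $\Lambda\subset O$ and every $t\in[0,T]$,
$$
\int_\Lambda|\chi_t-\chi_0|\,dy\le I.\tag{14}
$$
Let $\vartheta$ be smooth and nondecreasing, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. Put $\chi_t^\delta=\vartheta((q(X,t)-V)/\delta)$. Where $|q(X,t)-V|\le\delta$, equation (6) gives
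$$
\frac d{dt}\big(q(X,t)-V\big)=q_t+H_v(X,t,V)\cdot\nabla q+(\operatorname{div}_xH)(X,t,V)-f=r(q)(X,t)+O_q(\delta).
$$
Since $\Phi_t$ preserves volume,
$$
\int_\Lambda|\chi^\delta_t-\chi_0^\delta|\,dy\le\int_0^T\!\!\int_{\Phi_{t'}(\Lambda)}\frac1\delta\,\vartheta'\Big(\frac{q(x,t')-v}\delta\Big)\big(|r(q)|+O_q(\delta)\big)\,dx\,dv\,dt'.
$$
By compactness, for small $\delta$ the closed $\delta$-neighborhood of $\Phi_{t'}(\Lambda)$ lies in $\Phi_{t'}(O)$ for all $t'$. Integration in $v$ then bounds the right side by $I+O_q(\delta)$. Graphs have measure zero, so $\chi_t^\delta\to\chi_t$ almost everywhere. Letting $\delta\to0$ proves (14).

**(2) The function $\chi_0$ is almost monotone in several directions.** Fix $y_0\in O$, times $t_1,\dots,t_n$ as in the definition of twisting, and a closed ball $\Lambda\subset O$ centered at $y_0$. Define
$$
G_j^{\zeta_j}(y)=\Phi_{t_j}^{-1}\big(\Phi_{t_j}(y)+\zeta_j\partial_v\big),\qquad G^\zeta=G_n^{\zeta_n}\circ\dots\circ G_1^{\zeta_1}.
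$$
Choose $\zeta_0>0$ and an open ball $U_0\subset\Lambda$ about $y_0$ such that, for $|\zeta_j|\le\zeta_0$, all partial compositions are defined on $U_0$ and take values in $\Lambda$. These maps preserve volume and do not depend on $q$.

For $\zeta_j\ge0$, the definition of $\chi_{t_j}$ gives $\chi_{t_j}\circ G_j^{\zeta_j}\le\chi_{t_j}$. Therefore
$$
(\chi_0\circ G_j^{\zeta_j}-\chi_0)_+\le|\chi_0-\chi_{t_j}|\circ G_j^{\zeta_j}+|\chi_{t_j}-\chi_0|.
$$
Summing along the composition and using (14), we obtain
$$
\int_{U_0}\big(\chi_0(G^\zeta y)-\chi_0(y)\big)_+\,dy\le2nI\qquad\text{for all }\zeta\in[0,\zeta_0]^n.\tag{15}
$$

**(3) The function $\chi_0$ is almost constant near $y_0$.** The differential of $\zeta\mapsto G^\zeta y_0$ at $0$ is $\zeta\mapsto\sum_j\zeta_je(t_j)$, which is onto. Its kernel contains a vector with strictly positive entries, because $-\sum_je(t_j)$ is a nonnegative combination of the $e(t_j)$.

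By the implicit function theorem, the set $\{\zeta:G^\zeta y_0=y_0\}$ is a manifold near $0$, tangent to this kernel. It thus contains a point $\zeta^*\in(0,\zeta_0)^n$ at which the differential is still onto. Select $d+1$ coordinates $\zeta'$ on which this differential is invertible, and freeze the others at their values in $\zeta^*$.

The map $(y,\zeta')\mapsto(y,G^\zeta y)$ is a diffeomorphism from a small open subset of $U_0\times(0,\zeta_0)^{d+1}$ onto a neighborhood of $(y_0,y_0)$. This neighborhood contains $U\times U$ for some ball $U$ about $y_0$. Integrating (15) in $\zeta'$ and changing variables gives
$$
|U|^2\,m_U(q)\big(1-m_U(q)\big)=\int_U\int_U\big(\chi_0(y')-\chi_0(y)\big)_+\,dy'\,dy\le CI.
$$
Hence there is $\nu_U\in\{0,1\}$ with $\int_U|\chi_0-\nu_U|\le CI$. Neither $U$ nor $C$ depends on $q$.

**(4) Conclusion.** The set $\overline B$ lies in a compact connected subset of $O$. Cover this subset by finitely many balls from part (3), with connected union. If two balls $U,U'$ meet, then $|\nu_U-\nu_{U'}|\,|U\cap U'|\le CI$. Following chains of balls, we find one $\nu\in\{0,1\}$ with $\int_B|\chi_0-\nu|\le CI$. This is (7).

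In particular, $m_B(q^*)\in\{0,1\}$. By the Cauchy–Schwarz inequality we can choose $\delta_0$ so that the right side of (7) is less than $1/4$ on $\{\mathcal L<\alpha\delta_0\}$. On that set the continuous function $|m_B(\cdot)-m_B(q^*)|$ omits the interval $[1/4,3/4]$. It therefore exceeds $3/4$ on the whole component of the given $q$. Every $p$ in this component satisfies
$$
\|p(\cdot,0)-q_0\|_{L^1}\ge|B|\,|m_B(p)-m_B(q^*)|\ge\tfrac34|B|,
$$
so the loss is bounded away from zero there. ∎

## Appendix C. Proof of Theorem 2.3

Write
$$
D\Phi_t(y)=\begin{pmatrix}\eta&\xi\\ \tilde\eta&\tilde\xi\end{pmatrix},\qquad\eta\tilde\xi-\xi\tilde\eta=1.
$$
Then $e(t)=(-\xi,\eta)$. Linearizing (6) gives $\dot\xi=H_{vx}\xi+H_{vv}\tilde\xi$ and $\dot\eta=H_{vx}\eta+H_{vv}\tilde\eta$. Hence
$$
\eta\dot\xi-\xi\dot\eta=H_{vv},\qquad\xi(0)=0,\qquad\eta(0)=1.\tag{16}
$$

**Lemma C.1.** Suppose that the characteristic of $y$ exists on $[0,T]$, that $H_{vv}\ne0$ along it, and that $\xi$ has a zero in $(0,T)$. Then $y$ is twisting.

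*Proof.* By (16), the zeros of $\xi$ are simple. At the first positive zero $t_c$, the sign of $\dot\xi$ is opposite to its sign at $0$. Thus $\eta(t_c)<0$ by (16). We have $e(0)=(0,1)$, and $e(t_c)$ is a negative multiple of this vector. Just before and just after $t_c$, the first components of $e$ have opposite signs. The nonnegative combinations of these four vectors fill $\mathbb R^2$. ∎

*Proof of (ii).* By Lemma C.1 there is a twisting point. Let $O$ and $B$ be small balls about it, with $\overline B\subset O$. By (7), $m_B(q^*)\in\{0,1\}$. By assumption, $\mathcal F[q]=f$ has a smooth solution $\bar q$ with $m_B(\bar q)=1-m_B(q^*)$. Its loss is $\frac\beta2\|\bar q(\cdot,0)-q_0\|_{L^2}^2$, which is below $\alpha\delta_0$ when $\beta/\alpha$ is small. Theorem 2.2 applies. ∎

*Proof of (i).* We embed $q^*$ in an ordered family of solutions and then truncate by this family.

**(1) A family of solutions.** Since $T<T_*$ and $\dot\xi(0)>0$, we have $\xi>0$ on $(0,T]$ for every $y$.

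For each $M$, the set $\bigcup_{t\le T}\Phi_t^{-1}(\mathbb T\times[-M,M])$ is compact. Together with continuity in $t$, this shows that $V(t;x,v)\to\pm\infty$ as $v\to\pm\infty$, uniformly in $x$ and $t\le T$. Since $H_{vv}\ge c$, the same holds for $\dot X$. After lifting $x$ and $X$ to $\mathbb R$, the map $v\mapsto X(T;x,v)$ is therefore an increasing diffeomorphism of $\mathbb R$.

Let $Y(x)=X(T;x,q_0(x))$. This is the time-$T$ map of $\dot X=H_v(X,t,q^*(X,t))$, so $Y'>0$. For $\lambda\in\mathbb R$, define $p_0^\lambda$ by
$$
X(T;x,p_0^\lambda(x))=Y(x)+\lambda.
$$
This function is smooth in $(x,\lambda)$, periodic in $x$ and strictly increasing in $\lambda$. It tends uniformly to $\pm\infty$ as $\lambda\to\pm\infty$.

Put
$$
J(t)=\partial_x\big[X(t;x,p_0^\lambda(x))\big]=\eta+\xi\,\partial_xp_0^\lambda.
$$
By (16), $\frac d{dt}(J/\xi)=-H_{vv}/\xi^2<0$ on $(0,T]$. Since $J(T)=Y'(x)>0$ and $J(0)=1$, we get $J>0$ on $[0,T]$.

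The method of characteristics now gives a solution $p^\lambda$ of $\mathcal F[p]=f$ on $Q$ with initial value $p_0^\lambda$, smooth in $(x,t,\lambda)$. The graphs of these solutions are disjoint because $\Phi_t$ is injective. Thus $p^\lambda$ increases with $\lambda$. Also $p^0=q^*$, and $p^\lambda\to\pm\infty$ uniformly.

**(2) Truncation.** Given $q\in C^1(Q)$ with $\mathcal L(q)<\ell$, set
$$
q^{(\lambda)}=\max\{p^{-\lambda},\min\{q,p^\lambda\}\},\qquad\lambda\ge0.
$$
Then $q^{(0)}=q^*$, and $q^{(\lambda)}=q$ for large $\lambda$. At almost every point, the value and gradient of $q^{(\lambda)}$ agree with those of one of $q,p^\lambda,p^{-\lambda}$. Hence $|r(q^{(\lambda)})|\le|r(q)|$ almost everywhere. Also $|q^{(\lambda)}-q^*|\le|q-q^*|$ everywhere. It follows that $\mathcal L(q^{(\lambda)})\le\mathcal L(q)$.

The path $\lambda\mapsto q^{(\lambda)}$ is continuous in $Z=C(Q)\cap W^{1,2}(Q)$, because $u\mapsto u_+$ is continuous on this space. The map $r:Z\to L^2$ is locally Lipschitz, so $\{\mathcal L<\ell\}$ is open in $Z$. Since $C^1(Q)$ is dense in $Z$, the path can be replaced by a polygon in $\{\mathcal L<\ell\}$ with the same endpoints and with vertices in $C^1(Q)$. This polygon joins $q$ to $q^*$ in $C^1(Q)$. ∎

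## Appendix D. Proof of Theorem 2.4

The elements of $\mathcal H$ are the functions
$$
h=h_0+\mathbb E[\psi(\omega)\cdot\nabla_\omega\varphi(\omega,\cdot)],\qquad h_0\in\mathbb R,\tag{17}
$$
and $\|h\|_{\mathcal H}^2$ is the least value of $h_0^2+\mathbb E|\psi|^2$. Each derivative of $\varphi$ is bounded by a polynomial in $|\omega|$. Thus $\mathcal H$ embeds continuously in every $C^k(Q)$.

The functions $\mathbb E[\psi(w,b)\tanh(w\cdot\iota+b)]$ with $\psi\in L^2$ belong to $\mathcal H$. Taking for $\psi$ the normalized indicators of small balls, we see that their $C^1$ closure contains every neuron. For a smooth, bounded, nonconstant activation, the span of the neurons is dense in $C^1$ on compact sets [3]. Since $\iota$ is an embedding, $\mathcal H$ is dense in $C^1(Q)$. The same functions lie in the Cameron–Martin space of the Gaussian field $g$, so $g$ has full support in $C^1(Q)$.

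For an admissible loss, (9) is an ODE for $q-g\in\mathcal H$ whose right side is Lipschitz on bounded sets. Along it, $\frac d{d\tau}\mathcal L=-\|\partial_\tau q\|_{\mathcal H}^2$. Therefore
$$
\|q(\tau)-q(\tau_0)\|^2_{\mathcal H}\le(\tau-\tau_0)\big(\mathcal L(q(\tau_0))-\mathcal L(q(\tau))\big),\qquad\tau\ge\tau_0,\tag{18}
$$
and the solution is global. The same argument applies to (4).

**Lemma D.1.** Let $s=1/2$, and let the loss be admissible on $C^k(Q)$, $k\ge1$. Then $(q_{\theta(\tau)},K^N_\tau)$ converges in law to $(q(\tau),K_\tau)$ in $C^k(Q)\times C(Q^2)$, uniformly on bounded intervals of $\tau$.

*Proof.* Put $\Theta_\tau^N(z,z')=\nabla_\theta q_\theta(z)\cdot\nabla_\theta q_\theta(z')$. The network solves (9) with $\Theta_\tau^N$ in place of $\Theta$. The central limit theorem and the law of large numbers, in Sobolev spaces of high order, give $q_{\theta(0)}\to g$ in law in $C^k$ and $\Theta_0^N\to\Theta$ in probability in $C^{2k}$.

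For $\tau\le\tau_1$, the analogue of (18) gives $|\theta(\tau)-\theta(0)|\le\Delta$, where $\Delta=(\tau_1\mathcal L(q_{\theta(0)}))^{1/2}$ is bounded in probability. By the mean value theorem and the Cauchy–Schwarz inequality,
$$
\sup_{\tau\le\tau_1}\|\Theta_\tau^N-\Theta_0^N\|_{C^{2k}}\le\frac{C\Delta}{\sqrt N}\Big(\frac1N\sum_{i=1}^N\big(1+\Delta+|\omega_i(0)|\big)^C\Big)^{1/2}\to0
$$
in probability. By Gronwall's inequality, the solution of the ODE in $C^k$ depends continuously on the initial value and the kernel near the globally defined limit solution. The continuous mapping theorem gives the convergence of the network. Finally, $K_\tau^N$ is obtained by applying $A_{q_\theta}$ to $\Theta^N_\tau$ in both variables, so it converges as well. ∎

*Proof of Theorem 2.4.* Let $G(z)$ be the Gram matrix of the functionals $h(z),h_x(z),h_t(z)$ on $\mathcal H$. It is continuous in $z$, and it is positive definite because $\mathcal H$ is dense in $C^1$. Hence
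$$
K_\tau(z,z)=(\mu_x,\mu,1)\,G(z)\,(\mu_x,\mu,1)^{\mathsf T}\ge c\,(\mu_x^2+\mu^2).\tag{19}
$$

Define $E=\{\tau\ge1:\tau\|\nabla_{\mathcal H}\mathcal L(q(\tau))\|_{\mathcal H}^2>1\}$. Then $\int_Ed\tau/\tau\le\mathcal L(g)$. The loss has a limit as $\tau\to\infty$, so taking $\tau_0$ large in (18) shows that
$$
\|q(\tau)-g\|_{\mathcal H}=o(\sqrt\tau).\tag{20}
$$

Suppose that (b) fails for this $E$. Then $\sup_zK_{\tau_n}(z,z)$ is bounded along a sequence $\tau_n\to\infty$ outside $E$. Write $q_n=q(\tau_n)$ and $r_n=r(q_n)$ for $n\ge1$. We show that $\mathcal L(q_n)\to0$ along a subsequence, which gives (a) by monotonicity.

**(1) Compactness.** We have $|H_{vv}|\ge c$ and $\mu_x=H_{vx}+H_{vv}q_x$. So (19) gives $\|q_n\|_\infty+\|\partial_xq_n\|_\infty\le M$ for some $M$. The residuals are bounded in $L^2$, hence so are the derivatives $\partial_tq_n$.

The $q_n$ are thus uniformly Lipschitz in $x$ and bounded in $C^{1/2}([0,T];L^2)$. This makes them equicontinuous. Along a subsequence, $q_n\to\bar q$ uniformly and weakly in $W^{1,2}$, with $\|\bar q_x\|_\infty\le M$. Also $r_n\rightharpoonup\bar r:=r(\bar q)$ in $L^2$.

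**(2) Strong convergence of the residuals.** Fix $\delta\in(0,1)$. By reflection in $t$, mollification and the density of $\mathcal H$, there is $p\in g+\mathcal H$ with
$$
\|p-\bar q\|_Z\le\delta,\qquad\|p_x\|_\infty\le M+1,
$$
where $Z$ is the space of Appendix C. Since $\tau_n\notin E$, (20) gives
$$
|\mathcal L'(q_n)[q_n-p]|\le\tau_n^{-1/2}\|q_n-p\|_{\mathcal H}\to0.\tag{21}
$$
Taylor's formula for $H$ gives, with a smooth function $\Gamma$,
$$
A_{q_n}(q_n-p)=r_n-r(p)+\partial_x\big[\Gamma(x,t,q_n,p)(q_n-p)^2\big].
$$
For large $n$ the last term is bounded by $C\delta$, with $C$ independent of $\delta$. The contribution of the initial condition to (21) is also at most $C\delta$. Therefore
$$
\limsup_n\|r_n\|_{L^2}^2\le\langle\bar r,r(p)\rangle+C\delta\le\|\bar r\|_{L^2}^2+C'\delta.
$$
Letting $\delta\to0$ shows that $r_n\to\bar r$ strongly.

**(3) Identification of the limit.** For fixed $h\in\mathcal H$, we have $\mathcal L'(q_n)[h]\to0$ and $A_{q_n}h\rightharpoonup A_{\bar q}h$ in $L^2$. By part (2),
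$$
\alpha\langle\bar r,A_{\bar q}h\rangle+\beta\langle\bar q(\cdot,0)-q_0,h(\cdot,0)\rangle=0.
$$
By density this holds for all $h\in C^1(Q)$. Lemma A.1 gives $\bar r=0$ and $\bar q(\cdot,0)=q_0$. Hence $\mathcal L(q_n)\to0$. ∎

## Appendix E. Proof of Theorem 2.5

**Lemma E.1.** For every $k\ge1$ and $h\in\mathcal H$,
$$
\|h\|_{C^k}\le C_k\big(1+\|h\|_{L^1(Q)}\big)\big[\log(2+\|h\|_{\mathcal H})\big]^{5(k+2)/2}.
$$

*Proof.* Around each real $z$, the function $\nabla_\omega\varphi(\omega,\cdot)$ is holomorphic on a polydisc of radius $c/(1+|w|)$, and is bounded there by $C(1+|a|)$. Also $\mathbb E(1+|w|)^{2j}\le(Cj)^j$. By Cauchy's estimates and (17), every derivative of $h$ of order $j\ge1$ is bounded by $C^jj^{3j/2}\|h\|_{\mathcal H}$.

Let $j>k$, and let $Q'\subset Q$ be a square of side $l=c_1j^{-1/2}$. Let $P$ be the Taylor polynomial of $h$ of degree $j-1$ at the center of $Q'$. If $c_1$ is a sufficiently small constant, Taylor's theorem gives
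$$
\|h-P\|_{C^k(Q')}\le C_k(Cc_1)^j(j/l)^k\|h\|_{\mathcal H}\le C_k'2^{-j}\|h\|_{\mathcal H}.
$$
For a polynomial $p$ of degree at most $j$ on an interval of length $l$, the Markov and Nikolskii inequalities [23] state that
$$
\|p'\|_\infty\le\frac{2j^2}l\|p\|_\infty,\qquad\|p\|_\infty\le\frac{Cj^2}l\|p\|_{L^1}.
$$
Applied in each variable, they give $\|P\|_{C^k(Q')}\le C_k(j^2/l)^{k+2}\|P\|_{L^1(Q')}$. Such squares cover $Q$, so
$$
\|h\|_{C^k}\le C_k\,j^{5(k+2)/2}\big(\|h\|_{L^1}+2^{-j}\|h\|_{\mathcal H}\big).
$$
Take $j=k+\lceil\log_2(2+\|h\|_{\mathcal H})\rceil$. ∎

*Proof of Theorem 2.5.* Let $\mathcal U$ be a component of $\{\mathcal L<\ell\}$, and put $\Delta=\ell-\mathcal L(g)>0$. For small $\varepsilon$, (10) gives $\mathcal L_\varepsilon(g)\le\ell-\Delta/2$.

Suppose that the flow first leaves $\mathcal U$ at a finite time $\tau_e$, at the function $q$. Then $\mathcal L(q)=\ell$, whereas $\mathcal L_\varepsilon(q)\le\ell-\Delta/2$. By (10),
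$$
1+\|q\|_{C^k}\ge\big(\Delta/(2\varepsilon)\big)^{1/k}.
$$
On the other hand, Lemma 2.1(i) bounds $\|q-g\|_{L^1}$ independently of $\varepsilon$. Inequality (18) for $\mathcal L_\varepsilon$ gives $\|q-g\|_{\mathcal H}\le\sqrt{\ell\tau_e}$. Lemma E.1 now yields
$$
\varepsilon^{-1/k}\le C\,[\log(2+\tau_e)]^{5(k+2)/2}.
$$
This proves the theorem after decreasing $c$ and $\varepsilon_0$. ∎

## Appendix F. Proof of Theorem 3.1

Put $\kappa(x)=2+\cos x$ and $\delta=1/400$.

**(1) A model equation.** Consider
$$
u_\sigma+[\kappa(x)u(1-u)]_x=0.\tag{22}
$$
Its characteristics solve $\dot X=\kappa(X)(1-2V)$ and $\dot V=V(1-V)\sin X$. They preserve the strip $\{0<V<1\}$ and the function $\kappa(X)V(1-V)$.

We check that $\xi=\partial_vX$ has a positive zero for every starting point $(x,1/2)$ with $|x|<\pi$.

- For $x=0$ the point is an equilibrium, and $\ddot\xi=-\frac32\xi$.
- For $0<|x|<\pi$, the level curve through the point is closed and contains no equilibrium, so the orbit is periodic. Its initial velocity is $(0,\frac14\sin x)$. An autonomous flow carries its vector field to itself, so $\xi=4\dot X/\sin x$. This vanishes after one period.

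By Lemma C.1, each point of the segment $\Sigma=\{|x|\le(1-\delta)\pi,\ v=1/2\}$ is twisting for some time horizon. Inside the strip, the sets of twisting points are open and increase with the horizon. By compactness there are a horizon $S$ and an open rectangle $O$ of twisting points with $\Sigma\subset O\subset\{0<v<1\}$. Choose $\eta_0\in(0,1/4]$ such that
$$
B=\{|x|<(1-\delta)\pi,\ \tfrac12-\eta_0<v<\tfrac12\}
$$
has its closure in $O$. Then (7) holds for (22) on $[0,S]$, with an absolute constant.

**(2) Rescaling.** Let $q\in C^1(Q)$ and $t_1\in[\delta,1-\delta]$. For $t\ge t_1$, set
$$
\sigma=\tfrac R2(t^2-t_1^2),\qquad q(x,t)=Rt\,u(x,\sigma).
$$
The interval $0\le\sigma\le S$ corresponds to a $t$-interval of length at most $S/(R\delta)$. It lies in $[\delta,1]$ if $R\ge S/\delta^2$. Substitution in (5) gives
$$
u_\sigma+[\kappa u(1-u)]_x=\frac{R(1-u)+r(q)}{R^2t^2}.
$$
The integral in (7) only involves points where $0<u<1$. Write $m(q)=m_B(u)$. Since $d\sigma=Rt\,dt$ and $t\ge\delta$, (7) and the Cauchy–Schwarz inequality give
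$$
\min\{m(q),1-m(q)\}\le C\big(R^{-1}+R^{-3/2}\|r(q)\|_{L^2(Q)}\big).\tag{23}
$$
The constant does not depend on $R$, $t_1$ or $q$.

**(3) Proof of (i).** Choose $R_0$ large and $c$ small, so that $c\le\delta\eta_0/2$ and the right side of (23) is at most $\delta$ whenever $\|r(q)\|_{L^2}^2\le cR^3$.

Since $|q^0|/(Rt_1)\le c/\delta\le1/4$, we have $m(q^0)=0$. Moreover,
$$
|m(q^{n+1})-m(q^n)|\le\frac c{\delta\eta_0}\le\frac12.
$$
By (23), no $m(q^n)$ lies in $(\delta,1-\delta)$. Induction gives $m(q^n)\le\delta$ for all $n$.

If $|x|<(1-\delta)\pi$ and $q^n(x,t_1)\ge Rt_1/2$, the whole vertical section of $B$ at $x$ is counted in $m(q^n)$. Such points $x$ therefore occupy at most a fraction $\delta$ of $\mathbb T$. This holds for every $t_1\in[\delta,1-\delta]$. Adding the omitted values of $x$ and $t$, we find that $\{q^n\ge q^*/2\}$ occupies at most a fraction $4\delta=1/100$ of $Q$. Since $\|q^*\|_{L^2}^2=R^2|Q|/3$,
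$$
\|q^n-q^*\|^2_{L^2}\ge\frac14\Big(\frac13-\frac1{100}\Big)R^2|Q|=\frac{0.97}4\,\|q^*\|_{L^2}^2.
$$
This proves (11).

**(4) Proof of (ii) and (iii).** Let $\rho=\|q\|_{C^1}$ satisfy
$$
\Big(1+\frac\beta{\alpha R^2}\Big)\rho^2\le c'R,\tag{24}
$$
where $c'$ is a small absolute constant. Then $\rho\le cR$ and $|r(q)|\le CR(1+\rho)$. For $R_0$ large it follows that
$$
\frac2\alpha\mathcal L(q)\le CR^2(1+\rho^2)+2\pi\frac\beta\alpha\rho^2<cR^3.
$$
Let $\mathcal U$ be the component of $\{\mathcal L<\alpha cR^3/2\}$ that contains $q$. It is path connected, so each of its elements is reached from $q$ by a finite sequence as in (i). Thus (11) holds on $\mathcal U$. By Lemma 2.1(i), $\mathcal U$ is a spurious valley.

The terms of (3) are independent and centered. The Sobolev embedding gives
$$
\mathbb E\|q_{\theta(0)}-b_0\|_{C^1}^2\le C\,\mathbb E\|q_{\theta(0)}-b_0\|_{W^{3,2}}^2\le CN^{1-2s}.
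$$
Likewise $\mathbb E\|g\|_{C^1}^2\le C$. By Markov's inequality, (24) holds with the probability stated in (12). The flows (4) and (9) cannot leave $\mathcal U$. Since $H_{vv}=-2\kappa\le-2$, Theorem 2.4 gives the divergence of the NTK. ∎

Finally, $O$ can be chosen with $\inf_O\kappa(x)v(1-v)>1/4$. Its characteristics then stay in a region $|x|\le x_1<\pi$. Multiplying a trial function by a cutoff equal to one near this region changes neither side of (7). Hence (i) also holds for nonperiodic functions in $C^1([-\pi,\pi]\times[0,1])$.

## References

[1] J. Sirignano, K. Spiliopoulos, DGM: A deep learning algorithm for solving partial differential equations, J. Comput. Phys. 375 (2018) 1339–1364.

[2] M. Raissi, P. Perdikaris, G. E. Karniadakis, Physics-informed neural networks: A deep learning framework for solving forward and inverse problems involving nonlinear partial differential equations, J. Comput. Phys. 378 (2019) 686–707.

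[3] K. Hornik, Approximation capabilities of multilayer feedforward networks, Neural Networks 4 (1991) 251–257.

[4] A. Jacot, F. Gabriel, C. Hongler, Neural tangent kernel: Convergence and generalization in neural networks, NeurIPS (2018).

[5] S. Wang, X. Yu, P. Perdikaris, When and why PINNs fail to train: A neural tangent kernel perspective, J. Comput. Phys. 449 (2022) 110768.

[6] Z. Zhou, Z. Yan, Is the neural tangent kernel of PINNs deep learning general partial differential equations always convergent?, arXiv:2412.06158.

[7] A. Bonfanti, G. Bruno, C. Cipriani, The challenges of the nonlinear regime for physics-informed neural networks, NeurIPS (2024), arXiv:2402.03864.

[8] D. Jiang, J. Sirignano, S. N. Cohen, Global convergence of deep Galerkin and PINNs methods for solving partial differential equations, arXiv:2305.06000.

[9] J. Sirignano, K. Spiliopoulos, S. Cohen, Global convergence of DGM and PINN algorithms for solving nonlinear PDEs, arXiv:2607.24726.

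[10] W. Zhao, T. Luo, Convergence guarantees for gradient-based training of neural PDE solvers: From linear to nonlinear PDEs, arXiv:2505.14002.

[11] A. Krishnapriyan, A. Gholami, S. Zhe, R. Kirby, M. W. Mahoney, Characterizing possible failure modes in physics-informed neural networks, NeurIPS (2021).

[12] C. Xu et al., FP64 is all you need: Rethinking failure modes in physics-informed neural networks, arXiv:2505.10949.

[13] N. T. Andersen, T. Matsubara, PINNs failure modes are overfitting, arXiv:2605.30910.

[14] T. De Ryck, S. Mishra, R. Molinaro, wPINNs: Weak physics informed neural networks for approximating entropy solutions of hyperbolic conservation laws, arXiv:2207.08483.

[15] Why physics-informed neural networks smear shocks: An analysis of the $L^2$ residual loss, arXiv:2612.29023.

[16] C. Esteve-Yagüe, R. Tsai, S. Osher, When does least-squares residual minimization solve a differential equation?, arXiv:2609.35716.

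[17] Y. Brenier, Averaged multivalued solutions for scalar conservation laws, SIAM J. Numer. Anal. 21 (1984) 1013–1037.

[18] P.-L. Lions, B. Perthame, E. Tadmor, A kinetic formulation of multidimensional scalar conservation laws and related equations, J. Amer. Math. Soc. 7 (1994) 169–191.

[19] R. S. MacKay, A criterion for non-existence of invariant tori for Hamiltonian systems, Physica D 36 (1989) 64–82.

[20] M. Bialy, L. Polterovich, Hopf-type rigidity for Newton equations, Math. Res. Lett. 2 (1995) 695–700.

[21] G. Cerami, Un criterio di esistenza per i punti critici su varietà illimitate, Rend. Ist. Lombardo Sci. Lett. A 112 (1978) 332–336.

[22] L. Venturi, A. S. Bandeira, J. Bruna, Spurious valleys in one-hidden-layer neural network optimization landscapes, J. Mach. Learn. Res. 20(133) (2019) 1–34.

[23] P. Borwein, T. Erdélyi, Polynomials and Polynomial Inequalities, Springer, New York, 1995.
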